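# An arcsine law for insuring matrix-valued evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Sceptic whose evidence against Forecaster is a positive matrix, such as a quantum observable. The natural running maximum of this evidence exaggerates far more than its scalar counterpart: the extremal law of its inverse is the arcsine law instead of the uniform law. We find exactly which operator monotone functions remove the exaggeration in all dimensions. We also determine, up to a universal factor, the price of retaining an arbitrary increasing function of all past evidence. All our strategies work on-line and in the Löwner order. For matrix e-processes, in contrast, no non-trivial insurance exists.

## 1 Introduction

A Sceptic who starts with one monetary unit and bets against Forecaster without risking debt may offer his capital $\mathcal K_n$ as evidence against the forecasts. He may not offer its running maximum $\mathcal K_n^*$. Dawid, de Rooij, Shafer, Shen, Vereshchagin, and Vovk [1] found the necessary correction. For increasing $F\ge0$, a rival who watches Sceptic's moves can keep his own capital above $F(\mathcal K_n^*)$ precisely when
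$$\int_1^\infty \frac{F(y)}{y^2}\,dy\le1. \tag{1}$$
See [2, 3] for related results. Under the name of adjusters, such functions are now used to combine evidence across filtrations [4] and in multiple testing [5].

In this article $\mathcal K_n$ is a positive $d\times d$ matrix. Such evidence arises in sequential tests based on matrix supermartingales [6], and in tests on quantum data, where a payoff is an observable. Each unit vector $w$ defines a scalar Sceptic with capital $w^\dagger\mathcal K_nw$, but insuring these Sceptics separately does not produce a matrix. Insuring the trace costs a factor of $d$. We ask what can be guaranteed in all dimensions.

Two matrices usually have no least upper bound [7]. They do have a canonical minimal upper bound, obtained by diagonalizing the two quadratic forms simultaneously and taking maxima (the invariant join; see, e.g., [8]). Iterating it gives a running maximum $\mathcal K_n^*$. Our main result, Theorem 1, says that for operator monotone $F$ the exact replacement for (1) is
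$$\frac1\pi\int_1^\infty\frac{F(y)}{y\sqrt{y-1}}\,dy\le1. \tag{2}$$
Both conditions say that $\mathbb E F(1/T)\le1$. In (1), $T$ is uniform on $[0,1]$; in (2), it has the arcsine distribution. In particular, no positive multiple of $\sqrt{\mathcal K_n^*}$ can be guaranteed.

More can be kept if the rival only has to dominate each $F(\mathcal K_i)$, $i\le n$. Theorem 2 gives an integral test for this problem, valid up to a universal factor for every increasing $F$. Theorem 3 shows that both guarantees disappear for e-processes, the setting in which scalar adjusters are usually applied.

The closest earlier work is in noncommutative martingale theory. Cuculescu [9] constructed the analogue of stopping at a threshold. Junge [10] proved Doob's $L^p$ inequality (see also [12] for non-tracial states), and Junge and Xu [11] showed that its constant has order $(p-1)^{-2}$ as $p\downarrow1$. The extra logarithm in Theorem 2 is what their result leads one to expect, and our lower bound there develops their example. Their majorants, however, are allowed to depend on the whole process and on the underlying state. Ours depend only on the path observed so far, as in the scalar pathwise inequalities of [1, 14]. We know of no precedent for Theorems 1 and 3.

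Inequalities between Hermitian matrices refer to the Löwner order, and "positive" and "increasing" are non-strict. The adjoint of $B$ is $B^\dagger$, and $M[w]:=w^\dagger Mw$. Functions are applied to matrices spectrally. A function $F:[1,\infty)\to[0,\infty)$ is called *operator monotone* if it extends to a real function on $(0,\infty)$ that preserves the order of positive definite matrices of every size. We write $\rho$ for the probability measure on $[1,\infty)$ with density $1/(\pi y\sqrt{y-1})$. The substitution $y=1/\sin^2\theta$ gives
$$\int\frac{y}{y+t}\,\rho(dy)=\frac1{\sqrt{1+t}}\quad(t\ge0),\qquad \rho([u,\infty))=\frac2\pi\arcsin\frac1{\sqrt u}\quad(u\ge1). \tag{3}$$

## 2 Calibrating the matrix running maximum

We use the protocol of [1] with matrix payoffs. Its parameters are the dimension $d$ and a set $\mathcal X\supseteq\{-1,1\}$. An *outer probability content* is a monotone, positively homogeneous, subadditive functional on functions on $\mathcal X$ that maps each constant to itself. Ordinary expectations on a finite $\mathcal X$ are the simplest examples.

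> **Protocol 1** (Competitive matrix scepticism)
>
> $\mathcal K_0:=I$ and $\mathcal K_0':=I$. For $n=1,2,\dots$:
>
> 1. Forecaster chooses an outer probability content $\mathcal E_n$.
> 2. Sceptic chooses a map $f_n$ from $\mathcal X$ to the positive $d\times d$ matrices, with $\mathcal E_n(f_n[w])\le\mathcal K_{n-1}[w]$ for all $w\in\mathbb C^d$.
> 3. Rival Sceptic chooses such a map $f_n'$, with $\mathcal E_n(f'_n[w])\le\mathcal K'_{n-1}[w]$ for all $w$.
> 4. Reality chooses $\omega_n\in\mathcal X$.
> 5. $\mathcal K_n:=f_n(\omega_n)$ and $\mathcal K_n':=f_n'(\omega_n)$.

For positive definite $S$ and positive $K$, set
$$S\vee K:=S^{1/2}\max\bigl(1,\,S^{-1/2}KS^{-1/2}\bigr)S^{1/2}.$$
The *running maximum* is defined by $\mathcal K_0^*:=I$ and $\mathcal K_n^*:=\mathcal K_{n-1}^*\vee\mathcal K_n$. It increases, dominates $\mathcal K_0,\dots,\mathcal K_n$, and is the usual running maximum when these commute.

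An increasing $F:[1,\infty)\to[0,\infty)$ is a *matrix calibrator* if, for every $d$, Rival Sceptic can ensure $\mathcal K_n'\ge F(\mathcal K_n^*)$ for all $n$. It is *admissible* if no other matrix calibrator $G$ satisfies $G\ge F$.

**Theorem 1.**

1. *An operator monotone $F$ is a matrix calibrator if and only if $\int F\,d\rho\le1$.*
2. *Such a calibrator is admissible if and only if $\int F\,d\rho=1$.*
3. *For an arbitrary increasing $F:[1,\infty)\to[0,\infty)$ to be a matrix calibrator, $\int F\,d\rho\le1$ is necessary and $\int F\,d\rho\le1/\pi$ is sufficient.*

All our strategies have the following form. A *savings plan of cost $c$* assigns to each sequence $\mathcal K_0=I,\mathcal K_1,\dots,\mathcal K_n$ of positive matrices a positive matrix $A_n$ (the savings) and a map $\Phi_n(X)=\int B^\dagger XB\,\mu_n(dB)$ (the stake in Sceptic). Here $\mu_n$ is a finite measure on a bounded subset of the algebra generated by $\mathcal K_0,\dots,\mathcal K_n$. We require
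$$A_0+\Phi_0(I)=cI,\qquad A_{n-1}\le A_n,\qquad A_n+\Phi_n(\mathcal K_n)\le A_{n-1}+\Phi_{n-1}(\mathcal K_n). \tag{4}$$

Starting from $cI$, Rival Sceptic can play $f_n':=A_{n-1}+\Phi_{n-1}(f_n)$, which gives
$$\mathcal K_n'\ge A_n+\Phi_n(\mathcal K_n).$$
To see that the move is legal, diagonalize the matrix of second moments of the entries of $B$. This represents $\Phi_{n-1}(X)$ as a finite sum $\sum_jB_j^\dagger XB_j$, and so, by induction,
$$\mathcal E_n(f_n'[w])\le A_{n-1}[w]+\sum_j\mathcal K_{n-1}[B_jw]\le\mathcal K'_{n-1}[w].$$

Plans can be mixed, and their costs mix accordingly. Our mixtures converge because, for each fixed sequence, the matrices $B$ are bounded uniformly in the mixing parameter and $A_n\le A_0+\sum_{i=1}^n\Phi_{i-1}(\mathcal K_i)$. The plan $A_n=I$, $\Phi_n=0$ has cost 1.

*Proof of Theorem 1.* For $t\ge0$ put
$$F_t(y):=\bigl(1+\sqrt{1+t}\,\bigr)\frac{y-1}{y+t}.$$
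By (3), and by continuity at $t=0$, we have $\int F_t\,d\rho=1$. Löwner's representation [16, Chapter V] says that an operator monotone $F$ can be written as
$$F(y)=F(1)+\beta(y-1)+\int_{[0,\infty)}F_t(y)\,P(dt)$$
with $\beta\ge0$ and a positive measure $P$. If $\int F\,d\rho<\infty$, then $\beta=0$ and $F(1)+P([0,\infty))=\int F\,d\rho$. Lemma 2 below provides a plan of cost 1 for each $F_t$. Mixing these, we obtain
$$\text{a plan of cost }\textstyle\int F\,d\rho\text{ with }A_n\ge F(\mathcal K_n^*). \tag{5}$$
This proves sufficiency in part 1.

Now let $F$ be any matrix calibrator, and let Rival Sceptic play against the strategies of Lemma 3, with Reality tossing a fair coin. Then $\mathcal K_n'[w]$ is a supermartingale, so
$$1\ge\mathbb E\,F(\mathcal K_N^*)[w]=\int F\,d\nu_h.$$
The measures $\nu_h$ converge weakly to the atomless measure $\rho$, and $F$ is positive and increasing. Hence $\int F\,d\rho\le1$. This proves necessity in parts 1 and 3.

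If $\int F\,d\rho<1$ in part 1, we can add a constant to $F$. If $\int F\,d\rho=1$, any matrix calibrator $G\ge F$ equals $F$ almost everywhere. It then equals $F$ everywhere, since $F$ is continuous and $G$ is increasing. This proves part 2.

For sufficiency in part 3 we may take $F$ right-continuous, so that $F(y)=Q([1,y])$ for a measure $Q$. Then
$$F(y)\le\hat F(y):=\int\frac{2y}{y+u}\,Q(du).$$
Since $2/\sqrt{1+u}\le\pi\rho([u,\infty))$, formula (3) gives $\int\hat F\,d\rho\le\pi\int F\,d\rho\le1$. Thus $\hat F$ is finite and operator monotone, and part 1 applies to it. ∎

It remains to prove the lemmas. Write $S_n:=\mathcal K_n^*$. For each step $n$ choose a basis $r_1,\dots,r_d$ that diagonalizes the forms $S_{n-1}$ and $\mathcal K_n$, normalized so that for $x=\sum_ja_jr_j$
$$S_{n-1}[x]=\sum_j|a_j|^2,\qquad \mathcal K_n[x]=\sum_jk_j|a_j|^2,\qquad S_n[x]=\sum_j\max(1,k_j)|a_j|^2.$$
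We suppress the dependence of $r_j$ and $k_j$ on $n$. Inverting the first and third forms gives
$$S_{n-1}^{-1}-S_n^{-1}=\sum_{k_j>1}(1-1/k_j)\,r_jr_j^\dagger. \tag{6}$$

A *route* from $w$ is a sequence $x_0=w,x_1,\dots,x_N$ such that each $x_{n-1}-x_n$ lies in the range of (6). In the basis of step $n$, denote the coordinates of $x_{n-1}$ by $a_j$ and those of $x_n$ by $b_j$. Thus $a_j=b_j$ unless $k_j>1$. The *energy* of the route is
$$D:=\sum_{n=1}^N\sum_{k_j>1}\frac{k_j}{k_j-1}\,|a_j-b_j|^2.$$
Both the strategy and the proof of its optimality come from the next formula.

**Lemma 1.** *For $t>0$ and $z:=\sqrt{1+t}$,*
$$z^2\,(I+tS_N^{-1})^{-1}[w]=\min\bigl(S_N[x_N]+z^2D\bigr), \tag{7}$$
*where the minimum is over all routes from $w$.*

*Proof.* Since $S_0=I$,
$$I+tS_N^{-1}=z^2S_N^{-1}+\sum_{n=1}^N(S_{n-1}^{-1}-S_n^{-1})=GG^\dagger.$$
By (6), we can take $G$ to consist of the block $zS_N^{-1/2}$ and, for each step, the columns $\sqrt{1-1/k_j}\,r_j$ with $k_j>1$. We have $(GG^\dagger)^{-1}[w]=\min\{\|c\|^2:Gc=w\}$. Solutions $c=(c_0,(c_{n,j}))$ of $Gc=w$ correspond bijectively to routes through
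$$x_N=zS_N^{-1/2}c_0,\qquad a_j-b_j=\sqrt{1-1/k_j}\;c_{n,j}.$$
Under this correspondence $\|c\|^2=z^{-2}S_N[x_N]+D$. ∎

**Lemma 2.** *For each $t\ge0$ there is a savings plan of cost 1 with $A_n\ge F_t(S_n)$.*

*Proof.* Let $z:=\sqrt{1+t}$, $B_0:=I$, $A_0:=0$, and
$$B_n:=z\bigl((z-1)S_{n-1}+S_n\bigr)^{-1}S_{n-1}B_{n-1},\qquad \Phi_n(X):=B_n^\dagger XB_n,$$
$$A_n:=A_{n-1}+\Phi_{n-1}(\mathcal K_n)-\Phi_n(\mathcal K_n).$$
The vectors $x_n:=B_nw$ form a route. A coordinate with $k=k_j>1$ is multiplied by
$$\gamma:=\frac{z}{z+k-1}\in(0,1).$$
In particular, $B_n$ is bounded uniformly in $z$. Such a coordinate adds $k(1-\gamma^2)|a_j|^2\ge0$ to the savings $A_n[w]$, so (4) holds.

The same coordinate adds
$$\Bigl(k\gamma^2-1+\frac{z^2k(1-\gamma)^2}{k-1}\Bigr)|a_j|^2$$
to the expression minimized in (7), whose value at time 0 is $\|w\|^2$. Substituting for $\gamma$, we find
$$(z-1)k(1-\gamma^2)-\Bigl(k\gamma^2-1+\frac{z^2k(1-\gamma)^2}{k-1}\Bigr)=\frac{(z-1)(k-1)^2}{z+k-1}\ge0.$$
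For $t>0$, summing over coordinates and steps and using Lemma 1 gives
$$z^2(I+tS_n^{-1})^{-1}\le I+(z-1)A_n. \tag{8}$$
This is the claim, because $z^2y/(y+t)-1=(z-1)F_t(y)$. The case $t=0$ follows by continuity in $t$. ∎

**Lemma 3.** *Let Forecaster always announce the fair coin on $\{-1,1\}$. For $h\in(0,1)$ set $N:=\lceil h^{-3}\rceil$, $d:=2^N$, and $w:=e_1$. Sceptic has a strategy that keeps $\mathcal K_n[w]=1$ and for which the probability measures $\nu_h$ defined by*
$$\int g\,d\nu_h=\mathbb E\,g(S_N)[w]$$
*converge weakly to $\rho$ as $h\to0$.*

The construction was suggested by the arcsine central limit theorem of monotone probability [15], although the proof does not use that theorem.

*Proof.* Let $H_n$ be the span of the first $2^n$ coordinate vectors. Define matrices $L_n$ on $H_n$, and Sceptic's capital, by
$$L_0:=1,\qquad L_n:=\begin{pmatrix}L_{n-1}&\omega_nhL_{n-1}^{1/2}\\ \omega_nhL_{n-1}^{1/2}&I\end{pmatrix},\qquad \mathcal K_n:=L_n\oplus I.$$
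This is a martingale with $\mathcal K_n[w]=1$ and
$$(1-h)\mathcal K_{n-1}\le\mathcal K_n\le(1+h)\mathcal K_{n-1}.$$
Hence it is positive and all $k_j\le1+h$. By induction, $S_n$ is the direct sum of a matrix on $H_n$ and an identity matrix. Therefore every route from $w$ has $x_n\in H_n$.

Fix $t>0$ and the outcomes $\omega_1,\dots,\omega_N$. Take a route attaining the minimum in (7), and denote this minimum by $V$. Note that $V\le z^2$. Put
$$\kappa_n:=\mathcal K_n[x_n],\qquad g_n:=(S_n-\mathcal K_n)[x_n],\qquad p_n:=(\mathcal K_n-\mathcal K_nS_n^{-1}\mathcal K_n)[x_n].$$
Then $\kappa_0=1$ and $g_0=p_0=0$.

Since $x_{n-1}\in H_{n-1}$, we have $\mathcal K_nx_{n-1}=\mathcal K_{n-1}x_{n-1}+\eta$ with $\eta\perp H_{n-1}$ and $\|\eta\|^2=h^2\kappa_{n-1}$. Consequently,
$$\mathcal K_n[x_{n-1}]=\kappa_{n-1},\qquad S_{n-1}^{-1}[\mathcal K_nx_{n-1}]=S_{n-1}^{-1}[\mathcal K_{n-1}x_{n-1}]+h^2\kappa_{n-1}.$$
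In the coordinates of step $n$, the two left-hand sides are $\sum_jk_j|a_j|^2$ and $\sum_jk_j^2|a_j|^2$. It follows that
$$g_{n-1}=\sum_j(1-k_j)|a_j|^2,\qquad p_{n-1}-h^2\kappa_{n-1}=\sum_jk_j(1-k_j)|a_j|^2.$$
Directly from the definitions, $g_n$ and $p_n$ are the same two sums restricted to $k_j\le1$. Hence $p_n\ge0$ and
$$g_n-g_{n-1}=\sum_{k_j>1}(k_j-1)|a_j|^2,\qquad p_n-p_{n-1}+h^2\kappa_{n-1}\le2(g_n-g_{n-1}). \tag{9}$$
Sum the second relation over $n$ and use $g_N\le S_N[x_N]\le z^2$. This yields an $m<N$ with
$$\kappa_m\le\frac{2z^2}{Nh^2}\le2z^2h.$$

So the route must at some time have given up almost all of its stake. We now bound the cost of doing so. For $1<k\le1+h$,
$$k(|a|^2-|b|^2)\le2k|a||a-b|\le\frac{\sqrt{1+h}}{z}\Bigl((k-1)|a|^2+\frac{z^2k}{k-1}|a-b|^2\Bigr).$$
Since $\kappa_{n-1}-\kappa_n=\sum_{k_j>1}k_j(|a_j|^2-|b_j|^2)$, the first relation in (9) gives
$$1-\kappa_m\le\frac{\sqrt{1+h}}{z}\,(g_N+z^2D)\le\frac{\sqrt{1+h}}{z}\,V.$$

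We average this bound over the outcomes. For the opposite bound we use (8) and $\mathbb EA_N\le I$. Together they give
$$\frac{1-2z^2h}{z\sqrt{1+h}}\le\int\frac{y}{y+t}\,\nu_h(dy)\le\frac1z.$$
By (3), the integral converges to its value under $\rho$, for every $t>0$. In the variable $\tau=1/y$ the integrands are $1/(1+t\tau)$. Their closed linear span in $C[0,1]$ contains all monomials, as one sees by differentiating at $t=0$. So the images of $\nu_h$ converge weakly to the arcsine law. This law has no mass at 0, and therefore $\nu_h\to\rho$. ∎

By Theorem 1, the following are admissible matrix calibrators:
$$\frac{\ln y}{2\ln2},\qquad \frac{\sqrt\pi\,\Gamma(1-\beta)}{\Gamma(\frac12-\beta)}\,y^\beta\quad(0<\beta<\tfrac12).$$
Their scalar counterparts are $\ln y$ and $(1-\beta)y^\beta$, the latter for all $\beta\in(0,1)$.

Ville's bound $1/u$ changes accordingly. The expected spectral weight that a fixed unit vector gives to $\{\mathcal K_n^*\ge u\}$ is at most $2/\sqrt{1+u}$, and it can approach $\frac2\pi\arcsin u^{-1/2}$.

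## 3 Insuring against loss of matrix evidence

As in [1], Rival Sceptic may wish to keep a fixed share of the current evidence as well.

**Corollary 1.** *Let $c\ge0$ and let $F$ be operator monotone. The guarantee $\mathcal K_n'\ge c\mathcal K_n+F(\mathcal K_n^*)$ is attainable in all dimensions if and only if $\int F\,d\rho\le1-c$.*

*Proof.* For sufficiency, add to (5) the plan $A_n=0$, $\Phi_n(X)=cX$. For necessity, the game of Lemma 3 gives $1\ge c+\int F\,d\nu_h$, and we let $h\to0$. ∎

A less demanding contract does not mention $\mathcal K_n^*$. For increasing $F:[0,\infty)\to[0,\infty)$, let $\operatorname{pr}(F)$ be the infimum of those $c$ for which, in every dimension, initial capital $cI$ allows Rival Sceptic to ensure
$$\mathcal K_n'\ge F(\mathcal K_i)\qquad\text{for all }i\le n.$$
Set
$$J(F):=\int_1^\infty\Bigl(\sup_{s\ge y}\frac{F(s)}s\Bigr)\frac{1+\ln y}{y}\,dy.$$

**Theorem 2.** *There is a universal constant $C$ such that, for every increasing $F:[0,\infty)\to[0,\infty)$,*
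$$J(F)/C\le\operatorname{pr}(F)\le C\,J(F).$$
*When $J(F)<\infty$, the upper bound is achieved by a savings plan with $A_n\ge F(\mathcal K_n)$.*

*Proof.* Put
$$m_j:=\max\{2^{-k}F(2^k):2^j\le k+1<2^{j+1}\},\qquad \Sigma:=\sum_{j\ge0}4^jm_j.$$
The interval $[2^{2^j-1},2^{2^{j+1}-1}]$ has measure of order $4^j$ with respect to $(1+\ln y)\,dy/y$. On this interval the supremum in $J(F)$ lies between $m_{j+1}$ and $2\sum_{i\ge j}m_i$. For $j=0$ it is also at least $m_0/2$. Hence $J(F)$ and $\Sigma$ agree up to universal factors.

For the upper bound, note that
$$F(y)\le m_0+2\sum_{j\ge1}m_j\min\bigl(y,2^{2^{j+1}}\bigr).$$
Mixing the plans of Lemma 4 below gives a plan of cost $O(\Sigma)$ with $A_n\ge F(\mathcal K_n)$. Its savings increase, so $A_n\ge F(\mathcal K_i)$ for all $i\le n$.

For the lower bound, Forecaster again announces the fair coin. On $\mathbb C^n$, independent signs $\varepsilon_l$ define a positive martingale starting from $I$:
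$$M_m:=\xi_m\xi_m^\dagger+\sum_{l>m}e_le_l^\dagger,\qquad \xi_m:=\sum_{l\le m}\varepsilon_le_l,\qquad 0\le m\le n.$$
Let $n_1,\dots,n_r$ be multiples of 4. Put $N_0:=1$, $N_i:=n_1\cdots n_i$, and $d:=N_r$. Sceptic's capital is the tensor product of such martingales on $\mathbb C^{n_1},\dots,\mathbb C^{n_r}$, run one after another.

Suppose Rival Sceptic succeeds from $cI$. For some sequence of outcomes his final capital has trace at most $cd$. Conjugate all matrices along this sequence by the tensor product of the diagonal matrices of signs. This turns all the signs into $+1$; let $A$ be the conjugated final capital. Write $\mathbf 1_m:=e_1+\dots+e_m$, and $\mathbf 1$ for an all-ones vector.

For each $i$ there are $d/N_i$ isometries
$$U_{i,\beta}:\mathbb C^{n_i}\to\mathbb C^d,\qquad x\mapsto N_{i-1}^{-1/2}\,\mathbf 1\otimes x\otimes e_\beta.$$
At step $m$ of stage $i$, the vector $U_{i,\beta}\mathbf 1_m$ is an eigenvector of Sceptic's capital with eigenvalue $N_{i-1}m$. Therefore
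$$U_{i,\beta}^\dagger AU_{i,\beta}\ge\frac{F(N_i/2)}{n_i}\,\mathbf 1_m\mathbf 1_m^\dagger,\qquad n_i/2\le m\le n_i.$$
The subspaces $U_{i,\beta}(\mathbf 1^\perp)$ are mutually orthogonal. Applying Lemma 5 to each of them and adding the traces gives
$$c\ge c_0\sum_{i=1}^r\frac{F(N_i/2)}{N_i}\ln^2n_i. \tag{10}$$

Let $k(j)$ attain the maximum defining $m_j$. Take the $N_i$ to be the numbers $2^{k(j)+1}$, first for $j=1,3,5,\dots$ and then for $j=2,4,6,\dots$. In either case $F(N_i/2)/N_i=m_j/2$ and $\log_2n_i\ge\max(2,2^{j-1})$. Let $r\to\infty$ in (10) and add the two bounds. Together with $c\ge F(1)=m_0$, they give $\Sigma=O(c)$. ∎

The next lemma uses Cuculescu's projections [9]. The usual way of combining different thresholds is to intersect the projections and estimate their traces (see, e.g., [13]). To obtain inequalities in the Löwner order, we instead apply each threshold to the process already stopped at all higher ones.

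**Lemma 4.** *For each integer $L\ge1$ there is a savings plan of cost at most $2(L+2)^2$ with $A_n\ge\min(\mathcal K_n,2^L)$.*

*Proof.* Superscripts on matrices are indices. Set $B_n^{L+1}:=I$. For $k=L,L-1,\dots,0$ define $q_0^k:=I$ and
$$X_n^k:=(B_n^{k+1})^\dagger\mathcal K_nB_n^{k+1},\qquad q_n^k:=q_{n-1}^k-\mathbb I_{(2^k,\infty)}\bigl(q_{n-1}^kX_n^kq_{n-1}^k\bigr),\qquad B_n^k:=B_n^{k+1}q_n^k.$$
The $q_n^k$ are projections that decrease in $n$. The spectral theorem gives
$$(B_n^k)^\dagger\mathcal K_nB_n^k=q_n^kX_n^kq_n^k\le2^kI, \tag{11}$$
$$2^k(q_{n-1}^k-q_n^k)+q_n^kX_n^kq_n^k\le q_{n-1}^kX_n^kq_{n-1}^k. \tag{12}$$

We claim that
$$2^k(q_{n-1}^k-q_n^k)+(B_n^k)^\dagger\mathcal K_nB_n^k\le(B_{n-1}^k)^\dagger\mathcal K_nB_{n-1}^k.$$
For $k=L$ this is (12). If it holds for $k+1$, then $X_n^k\le(B_{n-1}^{k+1})^\dagger\mathcal K_nB_{n-1}^{k+1}$. Substituting this into the right-hand side of (12) proves it for $k$. Thus the savings $A_n^k:=2^k(I-q_n^k)$ and the stake $X\mapsto(B_n^k)^\dagger XB_n^k$ form a plan of cost 1.

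Let $M:=\min(\mathcal K_n,2^L)$, so that $M\le\mathcal K_n$ and $M\le2^LI$. Every vector splits into $L+2$ terms:
$$w=B_n^0w+\sum_{k=0}^LB_n^{k+1}(I-q_n^k)w.$$
The form $M$ is at most $\|w\|^2$ on the first term and at most $2A_n^k[w]$ on the term with index $k$. This follows from (11), except for $k=L$, where it follows from $M\le2^LI$. By the Cauchy–Schwarz inequality,
$$M\le(L+2)\Bigl(I+2\sum_{k=0}^LA_n^k\Bigr).$$
The right-hand side is the savings of a plan of cost $(L+2)(2L+3)$. ∎

The last lemma is a form of the classical Hilbert-kernel lower bound for triangular truncation, which also underlies [11].

**Lemma 5.** *There is $c_0>0$ with the following property. If $n=4q$ and an $n\times n$ matrix $A$ satisfies $A\ge\mathbf 1_m\mathbf 1_m^\dagger$ for $n/2\le m\le n$, then the compression of $A$ to $\mathbf 1^\perp$ has trace at least $c_0n\ln^2n$.*

*Proof.* For $2q\le m\le3q$ let
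$$u_m:=\sum_{l=1}^q\frac{e_{m+1-l}-e_{m+l}}{2l-1}.$$
Then $u_m\perp\mathbf 1$ and $\mathbf 1_m^\dagger u_m\ge\frac12\ln(2q+1)$. The $u_m$ are translates of a single sequence, whose Fourier transform has modulus
$$2\,\Bigl|\sum_{l=1}^q\frac{\sin((2l-1)\theta/2)}{2l-1}\Bigr|.$$
These partial sums of the square wave are bounded by an absolute constant $C_1$. Hence $\sum_mu_mu_m^\dagger$ is at most $C_1^2$ times the projection onto $\mathbf 1^\perp$. The trace in question is therefore at least
$$C_1^{-2}\sum_mA[u_m]\ge\frac{q\ln^2(2q+1)}{4C_1^2}.\qquad∎$$

For concave $F$, we have $J(F)=\int_1^\infty F(y)(1+\ln y)y^{-2}\,dy$. Thus a function growing like $y/\ln^\gamma y$ has a finite price exactly when $\gamma>2$, whereas (1) asks only for $\gamma>1$. We have not determined the best constants in Theorem 2.

## 4 Insuring under a composite hypothesis

A savings plan never consults Forecaster. It therefore works under all hypotheses that make $\mathcal K_n$ a supermartingale, even when the observations themselves are quantum.

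Let $\mathcal A_0\subseteq\dots\subseteq\mathcal A_N$ be self-adjoint algebras of $d\times d$ matrices containing $I$. Let $\mathbb E_n:\mathcal A_{n+1}\to\mathcal A_n$ be conditional expectations, that is, positive unital linear maps with $\mathbb E_n(B^\dagger XB)=B^\dagger\mathbb E_n(X)B$ for $B\in\mathcal A_n$. They need not preserve the trace. Put $\mathbb E:=\mathbb E_0\cdots\mathbb E_{N-1}$. For example, $\mathcal A_n$ may consist of the observables of the first $n$ of $N$ quantum systems, and $\mathbb E$ may be any product state.

**Corollary 2.** *Let $\mathcal K_n\in\mathcal A_n$ be positive, with $\mathcal K_0=I$ and $\mathbb E_{n-1}\mathcal K_n\le\mathcal K_{n-1}$.*

1. *For operator monotone $F$, we have $\mathbb EF(\mathcal K_N^*)\le\bigl(\int F\,d\rho\bigr)I$. The constant is optimal for every such $F$.*
2. *For increasing $F\ge0$ with $J(F)<\infty$, there are increasing $A_n\in\mathcal A_n$ with $A_n\ge F(\mathcal K_n)$ and $\mathbb EA_N\le CJ(F)I$. They do not depend on the maps $\mathbb E_n$.*

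*Proof.* For any plan of cost $c$, the matrix $Z_n:=A_n+\Phi_n(\mathcal K_n)$ lies in $\mathcal A_n$. By (4),
$$\mathbb E_{n-1}Z_n\le A_{n-1}+\Phi_{n-1}(\mathbb E_{n-1}\mathcal K_n)\le Z_{n-1}.$$
Hence $\mathbb EA_N\le cI$. Apply this to the plans of (5) and Theorem 2. Optimality follows from Lemma 3, with $\mathcal A_n$ the matrix-valued functions of $\omega_1,\dots,\omega_n$. ∎

We now return to classical observations and a family $\{P_\theta\}$ of distributions. Call an adapted positive process $\mathcal K_n$ an *e-process* if, for each $\theta$, it is dominated by a $P_\theta$-supermartingale starting from $I$ (cf. [6]). The supermartingale may depend on $\theta$. In the scalar case this extra freedom is harmless: (1) still gives $\mathbb E_\theta F(\mathcal K_n^*)\le1$ for all $\theta$. For matrices it rules out insurance altogether, even when the process is known in advance.

**Theorem 3.** *For an increasing $F:[0,\infty)\to[0,\infty)$, the following are equivalent.*

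1. *For every finite family $\{P_\theta\}$ on a finite filtered space and every matrix e-process $(\mathcal K_n)_{n\le N}$, there is a random matrix $A$ with $A\ge F(\mathcal K_n)$ for all $n$ and $\mathbb E_\theta A\le I$ for all $\theta$.*
2. *$F\le1$.*

*Proof.* If $F\le1$, take $A=I$.

For the converse, let $m$ be even and $d:=m^2$. The parameter $\theta$ ranges over the vectors in $\{-1,1\}^d$ with sum zero. An outcome is an ordered partition of $\{1,\dots,d\}$ into $m$ blocks of size $m$, revealed one block at a time. Under $P_\theta$ it is uniform among the partitions for which $\theta$ is constant on each block.

Let $v_n$ be the normalized indicator vector of the $n$th block, and let $w_\theta:=\theta/\sqrt d$. Consider the projections
$$\Pi_0:=\mathbf 1\mathbf 1^\dagger/d,\qquad \Pi_\theta:=\Pi_0+w_\theta w_\theta^\dagger,\qquad \Pi:=\sum_{n=1}^mv_nv_n^\dagger.$$
Under $P_\theta$ we have $\Pi_0\le\Pi_\theta\le\Pi$. Set $\mathcal K_0:=I$ and $\mathcal K_n:=\frac m6v_nv_n^\dagger$ for $1\le n\le m$.

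We first check that this is an e-process. Under $P_\theta$ we have $\|\Pi_\theta v_n\|^2=2/m$. Splitting $v_n=\Pi_\theta v_n+(\Pi-\Pi_\theta)v_n$ therefore gives
$$v_nv_n^\dagger\le R_\theta:=\tfrac4mI+2(\Pi-\Pi_\theta)\qquad\text{for all }n.$$
The matrix $\mathbb E_\theta\Pi$ has diagonal entries $1/m$. Its off-diagonal entries equal a common number $\gamma\ge0$ where $\theta_i=\theta_j$, and vanish elsewhere. So it acts as $1/m-\gamma$ on the kernel of $\Pi_\theta$, and $\mathbb E_\theta(\Pi-\Pi_\theta)\le I/m$. Thus $\mathbb E_\theta R_\theta\le\frac6mI$. For $n\ge1$, the martingale of conditional expectations of $\frac m6R_\theta$ dominates $\mathcal K_n$. Adding a positive constant matrix makes it start from $I$.

Now let $A$ be as in statement 1, and draw $\theta$ uniformly at random. Given the partition,
$$w_\theta=m^{-1/2}\sum_ns_nv_n,$$
where $s$ is uniform among the sign vectors with sum zero. Since $\mathbb Es_is_j=-1/(m-1)$ for $i\ne j$, the conditional expectation of $w_\theta w_\theta^\dagger$ is $Q/(m-1)$, where
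$$Q:=\Pi-\Pi_0=\sum_n(Qv_n)(Qv_n)^\dagger.$$
We have $A\ge F(m/6)v_nv_n^\dagger$ and $Q[v_n]=1-1/m$. Therefore
$$1\ge\mathbb E\,A[w_\theta]=\frac1{m-1}\,\mathbb E\sum_{n=1}^mA[Qv_n]\ge\Bigl(1-\frac1m\Bigr)F(m/6).$$
Letting $m\to\infty$ gives $F\le1$. ∎
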